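\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}

\title{Common strata for all bounds on probabilities of causation\\ at nearly the cost of tailored strata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Covariates narrow the bounds on probabilities of causation, and in practice the covariates are compressed into a few strata. Strata tailored to one bound can be useless for another, and crossing the strata of several bounds multiplies their number. The present paper proves that one set of strata can serve all bounds at a small extra cost, in every population. Suppose that each convex functional of a class has $K$ strata of its own that lose a width of at most $v$, and that the class is closed under mixing functionals and deleting terms. Then a single stratifier with $O(dK\log^2(2dK))$ strata loses at most $12v$ for all the functionals at once, where $d$ is the dimension of the observed distribution. For the class of all Lipschitz functionals, in any norm, the dimension can be removed: $O(K^3\log^2(2K))$ strata lose at most $90v$. Neither count depends on $v$ or on the number of covariate values. In decision-theoretic terms, if every bounded decision problem has a nearly optimal statistic with few values, then one statistic with few values is approximately sufficient. The information bottleneck has no guarantee of this kind, whatever number of strata it is allowed. Counterexamples show that both closure conditions and some increase in the number of strata are necessary.
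\end{abstract}

\section{Introduction}\label{sec:intro}

A study of causation is seldom read for one question only. A regulator asks how many patients recover with a drug and only with the drug, a court asks whether an observed harm would have been absent without the drug, and a later reader asks both questions under assumptions that the original analysis did not consider. The answers are probabilities of causation \citep{pearl1999}, which experimental and observational data identify only up to bounds \citep{tian2000,balke1997}. Each question has its own bound functional, the map from the observed distribution to the two bounds.

Averaging the bounds over the values of pre-treatment covariates narrows them \citep{mueller2022}, but a sample can support only a few strata. \citet{deja2026} studied how to choose the strata and obtained two answers. The first answer, a finite search, gives the narrowest $K$ strata for one functional and promises nothing for any other functional. The second answer, the information bottleneck of \citet{tishby1999}, bounds the width lost by every Lipschitz functional through the square root of the discarded information. In the simulations of that paper the second bound always exceeded the largest possible loss.

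The two answers leave open what it costs to serve all functionals with the same strata. Crossing the tailored partitions of $J$ functionals gives up to $K^J$ strata, and a class of functionals is usually infinite. A population might therefore be easy to compress for every single question and hard to compress for all questions together. The present paper shows that no such population exists, under two closure conditions on the class of questions.

The problem belongs to the comparison of statistical experiments \citep{blackwell1953,lecam1964,torgersen1991}. Preserving every decision problem exactly is the same as sufficiency, which may allow no compression at all, as \citet{deheide2026} recalls for targets chosen after the reduction. For approximate preservation, \citet{lyu2023} characterize the best coarse signal for one given value function, and \citet{kartowsky2017} determine the order of the mutual information lost by $K$ levels in the worst population. Omnipredictors \citep{gopalan2022} and the universal features of \citet{hu2026} serve many tasks with one summary, and measure the summary against a class of predictors or functions. The comparison made here is of another kind and appears to be new. It holds in each population separately, its error is multiplicative, and its benchmark may choose new strata for every task.

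Two theorems give the comparison. Write $v_K$ for the loss of $K$ tailored strata on the hardest functional of a class, and $u_N$ for the smallest loss that $N$ common strata can guarantee for the whole class, so that $v_K\le u_K$. For a class closed under mixing functionals and deleting terms, with observed distributions of dimension $d$, Theorem~\ref{thm:main} states
\[
u_N\le 12\,v_K\qquad\text{with}\qquad N=O\big(dK\log(2dK)\log(2K)\big).
\]
For the class of all convex Lipschitz functionals in any norm, Theorem~\ref{thm:free} states
\[
u_N\le 90\,v_K\qquad\text{with}\qquad N=O\big(K\min\{d,K^2\}\log^2(2K)\big).
\]
Throughout the paper $O(\cdot)$ hides absolute constants only, and logarithms are natural.

Three steps lead to the theorems. A short list of partitions contains a good partition for every functional, which gives a number of strata roughly quadratic in $K$ (Proposition~\ref{prop:list}). Sampling single cells in $O(\log(2K))$ rounds, each directed by a weighting of maximum entropy, makes the number nearly linear (Proposition~\ref{prop:cells}). Finally, a population that has good tailored strata for every Lipschitz functional lies close to a subspace of dimension $O(K^2)$ (Proposition~\ref{prop:subspace}). Section~\ref{sec:consequences} draws consequences for fitted distributions, smooth latent indices and approximate sufficiency. Section~\ref{sec:counter} shows that the bottleneck fails the comparison and that the hypotheses are needed.

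\section{Stratified bounds from combined data}\label{sec:background}

The framework is that of \citet{deja2026}. Every unit is randomized to an arm with a forced treatment or to an arm with free choice. The augmented outcome $V$ lists the arm, the treatment received and the outcome, and $q_c$ is the distribution of $V$ at the value $c$ of the pre-treatment covariates $C$. The possible distributions form a convex set $\cD$. With a binary treatment and a binary outcome $\cD$ has dimension $d=5$, and $d$ grows with the numbers of treatment and outcome values.

A bound functional consists of a convex lower bound $L$ and a concave upper bound $U$ on $\cD$. For the probability of necessity and sufficiency (PNS), the bounds of \citet{tian2000} are
\begin{align*}
L&=\max\{0,\ P(y_x)-P(y_{x'}),\ P(y)-P(y_{x'}),\ P(y_x)-P(y)\},\\
U&=\min\{P(y_x),\ P(y'_{x'}),\ P(x,y)+P(x',y'),\ P(y_x)-P(y_{x'})+P(x,y')+P(x',y)\}.
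\end{align*}
A stratifier $T$ draws the stratum of a unit from memberships $P(t\mid c)$, and the distribution in stratum $t$ is $q_t=E[q_C\mid T=t]$. The stratified bounds $E\,L(q_T)$ and $E\,U(q_T)$ are valid for every stratifier \citep[Proposition 1]{deja2026}. Their width exceeds the width under the full covariates by
\begin{equation}\label{eq:loss}
\Delta(f,T)=E\,f(q_C)-E\,f(q_T),\qquad f=L-U.
\end{equation}
The function $f$ is convex. By Jensen's inequality the loss $\Delta(f,T)$ is nonnegative and does not decrease when $T$ is replaced by a stochastic function of $T$.

The natural distance on $\cD$ is the sum over the arms of the total-variation distances within the arms. Up to scale, the functionals covered by the information bound of \citet[Theorem 1]{deja2026} give functions $f$ that are $1$-Lipschitz in this distance. A convex $1$-Lipschitz function on a convex set extends to the whole space with both properties, so the functions below are defined on $\R^d$.

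\section{Sparse mixtures and uniform approximation}\label{sec:tools}

The proofs use the minimax theorem in the following standard form.

\begin{lemma}[Minimax]\label{lem:minimax}
Let $\phi_1,\dots,\phi_m$ be affine real functions on a nonempty convex set, with $\min_j\phi_j\le b$ at every point of the set. Then some probability vector $\theta$ satisfies $\sum_j\theta_j\phi_j\le b$ at every point.
\end{lemma}

\begin{proof}
The image of the set under $(\phi_1,\dots,\phi_m)$ is convex and misses the open orthant $(b,\infty)^m$. A separating hyperplane has a nonnegative normal vector, and $\theta$ is that vector scaled to sum $1$.
\end{proof}

The pseudo-dimension of a class of real functions $\phi$ is the largest number of pairs $(\omega_i,\tau_i)$ on which the conditions $\phi(\omega_i)\ge\tau_i$ take all patterns of truth values. Two sampling theorems are used, for a distribution on a finite set and for $D\ge1$.
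\begin{enumerate}
\item[(S1)] For a family of sets of Vapnik--Chervonenkis dimension at most $D$ and $0<\epsilon\le1/2$, some $O(D\epsilon^{-1}\log(1/\epsilon))$ points meet every set of the family that has probability at least $\epsilon$ \citep{haussler1987,blumer1989}.
\item[(S2)] For a class of functions with values in $[0,2]$ and pseudo-dimension at most $D$, an independent sample whose size is at least a large absolute multiple of $D$ has, with probability at least $3/4$, all sample means within $1/40$ of the expectations \citep{haussler1992,anthony1999}.
\end{enumerate}

Replacing a mixture by a small sample from the mixture is the idea of \citet{newman1991}, and \citet{moran2016} combined the minimax theorem with Vapnik--Chervonenkis sampling. Applied directly to partitions, the idea gives an additive error $\epsilon$ with a number of strata polynomial in $1/\epsilon$. The next section obtains a multiplicative error with no dependence on the accuracy.

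\section{Common strata}\label{sec:method}

\subsection{Setting}

A population consists of $n$ covariate values $c$ with masses $p_c>0$ and vectors $q_c\in\R^d$, $d\ge1$. A term is an affine function on $\R^d$, and a functional is a convex function $f\colon\R^d\to\R$ with the loss $\Delta(f,T)$ of \eqref{eq:loss}. A nonempty class $\F$ of functionals is \emph{admissible} when it has two properties.
\begin{enumerate}
\item[(i)] \emph{Mixing.} The class $\F$ is a convex set of functions.
\item[(ii)] \emph{Deleting terms.} For every $f\in\F$ and all points $z_1,\dots,z_k$ there are terms $\ell_i\le f$ with $\ell_i(z_i)=f(z_i)$ and $\max_i\ell_i\in\F$.
\end{enumerate}
Both operations preserve the validity of a lower bound: a mixture of bounds is a bound on the mixture of the targets, and a maximum over fewer terms is smaller. The convex $1$-Lipschitz functions of any norm form an admissible class, called the Lipschitz class. Any list of bounds with finitely many terms also generates an admissible class by repeated mixing and deleting.

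The tailored loss and the common loss of the class are
\[
v_K=\sup_{f\in\F}\ \inf_{|T|\le K}\Delta(f,T),\qquad
u_N=\inf_{|T|\le N}\ \sup_{f\in\F}\Delta(f,T),
\]
where $|T|$ is the number of strata. In the rest of the section $\F$ is admissible, $K$ is fixed and $v=v_K$ is finite. A partition is a stratifier with memberships $0$ and $1$.

\begin{lemma}[Short functionals and a mixture of partitions]\label{lem:basic}\leavevmode
\begin{enumerate}
\item[(a)] For every stratifier $T$ and all terms $\ell_t\le f$, $\ \Delta(f,T)\le\sum_{t,c}p_cP(t\mid c)\,(f-\ell_t)(q_c)$.
\item[(b)] For every $f\in\F$ there is a maximum $g\in\F$ of at most $K$ terms with $g\le f$ and $E(f-g)(q_C)\le v$.
\item[(c)] There is a distribution on the partitions with at most $K$ cells under which the mean of $\Delta(f,T)$ is at most $v$ for every $f\in\F$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $f(q_t)\ge\ell_t(q_t)=E[\ell_t(q_C)\mid T=t]$. Given $f$ and $T$ with $|T|\le K$, property (ii) at the points $q_t$ gives a maximum $g\in\F$ of at most $K$ terms, with $g\le f$ and $E\,g(q_C)\ge E\,g(q_T)=E\,f(q_T)$. Hence $E(f-g)(q_C)\le\Delta(f,T)$. By (a), the partition of the covariate values by the largest term of $g$ loses at most $E(f-g)(q_C)$. The infimum in $v_K$ is therefore attained among the finitely many partitions, and (b) follows. The loss is linear in $f$, so Lemma~\ref{lem:minimax} gives (c).
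\end{proof}

If $v=0$, every partition in the support of the mixture loses nothing for any $f\in\F$, and the bounds on $u_N$ below are immediate. The proofs therefore assume $v>0$.

The mixture can also be written cell by cell. For a nonempty set $A$ of covariate values, with mass $p(A)$ and mean $q_A=E[q_C\mid C\in A]$, let
\[
\gamma_f(A)=\sum_{c\in A}p_cf(q_c)-p(A)f(q_A)\ \ge 0 .
\]
Let $\lambda_A$ be the probability that $A$ is a cell of the random partition of Lemma~\ref{lem:basic}(c), and let $\cA$ be the family of the cells with $\lambda_A>0$. Then
\begin{equation}\label{eq:cover}
\sum_{A\ni c}\lambda_A=1\ \text{ for all }c,\qquad
\Lambda:=\sum_A\lambda_A\le K,\qquad
\sum_A\lambda_A\gamma_f(A)\le v\ \text{ for all }f\in\F.
\end{equation}
The mixture is itself a stratifier with loss at most $v$, but its number of strata $|\cA|$ is not controlled by $K$.

\subsection{A short list of partitions}

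\begin{proposition}[Quadratic number of strata]\label{prop:list}
For $0<\delta\le1$, some stratifier with
\[
O\big(dK^2\log(2dK)\,\delta^{-1}\log(2/\delta)\big)
\]
strata satisfies $\Delta(f,T)\le(2+\delta)v$ for all $f\in\F$.
\end{proposition}

\begin{proof}
For a maximum $g\in\F$ of at most $K$ terms, let $R_g$ be the set of the partitions $T$ with at most $K$ cells and $\Delta(g,T)\le(1+\delta)v$. By Markov's inequality, $R_g$ has probability at least $\delta/(1+\delta)\ge\delta/2$ under the mixture of Lemma~\ref{lem:basic}(c).

Membership in $R_g$ is the condition $\sum_tP(t)\,\tilde g(q_t)\ge0$, where $\tilde g=g-E\,g(q_C)+(1+\delta)v$ is again a maximum of at most $K$ terms. The condition reads $\tilde g$ at no more than $K$ points. By Lemma~\ref{lem:pdim} of the appendix, the sets $R_g$ have Vapnik--Chervonenkis dimension $O(dK\log(2dK))$. By (S1), a list $T_1,\dots,T_J$ with $J=O(dK\log(2dK)\,\delta^{-1}\log(2/\delta))$ meets every $R_g$.

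For $f\in\F$ take $g$ from Lemma~\ref{lem:basic}(b) and take $T_j\in R_g$. Since $g\le f$,
\[
\Delta(f,T_j)\le E(f-g)(q_C)+\Delta(g,T_j)\le(2+\delta)v .
\]
Lemma~\ref{lem:minimax} now gives weights $\theta$ with $\sum_j\theta_j\Delta(f,T_j)\le(2+\delta)v$ for all $f\in\F$. Draw $j$ from $\theta$ independently of the covariates and report $j$ together with the cell of $T_j$. The resulting stratifier has at most $JK$ strata and the loss $\sum_j\theta_j\Delta(f,T_j)$.
\end{proof}

\subsection{Sampling cells in place of partitions}

Every draw in Proposition~\ref{prop:list} costs $K$ strata. A single cell costs one stratum, but the sampled cells then have to cover every covariate value at a small loss. By duality, the obstacle to such a cover is a probability vector $\mu$ on the covariate values together with a functional whose loss on every sampled cell $A$ is large relative to $\mu(A)$. The obstacles form a convex set, and each round of sampling will remove the part of the set with the highest entropy. The scheme draws on the iterated sampling of \citet{clarkson1995}, the entropy projections of \citet{warmuth2006} and the Pythagorean inequality of \citet{csiszar1975}.

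Let $\Gamma$ be the closure of $\{(\gamma_f(A))_{A\in\cA}:f\in\F\}$. The set $\Gamma$ is convex by (i) and compact by \eqref{eq:cover}. For $\cS\subseteq\cA$ the set of obstacles is
\[
\cM(\cS)=\{\mu:\ \text{some }\gamma\in\Gamma\text{ has }\gamma(A)\ge3v\,\mu(A)\text{ for all }A\in\cS\}.
\]
The set $\cM(\cS)$ is compact and convex, and it shrinks as $\cS$ grows. By \eqref{eq:cover}, the numbers $\lambda_A\mu(A)$ form a probability vector on $\cA$ for every $\mu$. Define
\[
h(\mu)=\sum_A\lambda_A\mu(A)\log\frac1{\mu(A)},\qquad
D(\mu,\mu^*)=\sum_A\lambda_A\mu(A)\log\frac{\mu(A)}{\mu^*(A)} .
\]
The function $h$ is continuous and concave, and $0\le h\le\log\Lambda\le\log K$ by Jensen's inequality. The range of $h$ thus does not depend on $n$.

\begin{lemma}[One round]\label{lem:round}
For every probability vector $\mu^*$ there is a family $\cS^*\subseteq\cA$ of $O(dK\log(2ndK))$ cells such that $D(\mu,\mu^*)>1/50$ for all $\mu\in\cM(\cS^*)$.
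\end{lemma}

\begin{proof}
Put $s(A)=(\mu^*(A)+1/\Lambda)/2$, so that $s(A)\ge1/(2K)$ and $\sigma_A=\lambda_As(A)$ is a probability vector. Draw $A_1,\dots,A_M$ independently from $\sigma$. With $b=5v/2$, consider the functions
\[
\phi_\xi(A)=\min\Big\{\frac{\xi(A)}{s(A)},2\Big\},\qquad
\psi_g(A)=\min\Big\{\frac{\gamma_g(A)}{b\,s(A)},2\Big\},
\]
where $\xi$ runs over the nonnegative measures of mass at most $1$ on the covariate values and $g$ runs over the maxima of at most $K$ terms.

\emph{Choice of the sample.} By the symmetrization and contraction inequalities \citep[Chapter 11]{boucheron2013}, with independent random signs $\varepsilon_i$,
\[
E\sup_\xi\Big|\frac1M\sum_i\phi_\xi(A_i)-E_\sigma\phi_\xi\Big|
\le4\,E\sup_\xi\Big|\frac1M\sum_i\varepsilon_i\frac{\xi(A_i)}{s(A_i)}\Big|
=4\,E\max_c\Big|\frac1M\sum_i\varepsilon_i\frac{1\{c\in A_i\}}{s(A_i)}\Big| .
\]
Each summand in the last expression is at most $2K$ in absolute value and has variance $\sum_{A\ni c}\lambda_A/s(A)\le2K$. The maximal form of Bernstein's inequality \citep[Chapter 2]{boucheron2013} bounds the last expectation by $\sqrt{4K\log(2n)/M}+2K\log(2n)/M$. By Markov's inequality, when $M$ is a large multiple of $K\log(2n)$, all sample means of the $\phi_\xi$ lie within $1/40$ of their expectations with probability at least $3/4$.

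The number $\gamma_g(A)$ is the integral of $g$ against a signed measure on at most $n+1$ points. A condition $\psi_g(A)\ge\tau$ either fails for all $g$ or is a threshold condition on $\gamma_g(A)$. By Lemma~\ref{lem:pdim}, the $\psi_g$ have pseudo-dimension $O(dK\log(2ndK))$, and (S2) applies. Hence some sample of size $M=O(dK\log(2ndK))$ has all sample means of both classes within $1/40$ of the expectations. Let $\cS^*$ be the family of its cells.

\emph{Exclusion of nearby obstacles.} Suppose that $\mu\in\cM(\cS^*)$ and $D(\mu,\mu^*)\le1/50$. By Pinsker's inequality the probability vectors $(\lambda_A\mu(A))_A$ and $(\lambda_A\mu^*(A))_A$ are at total-variation distance at most $1/10$. Since $2s(A)\ge\mu^*(A)$,
\begin{equation}\label{eq:overlap}
E_\sigma\phi_\mu=\sum_A\lambda_A\min\{\mu(A),2s(A)\}\ge\sum_A\lambda_A\min\{\mu(A),\mu^*(A)\}\ge\tfrac9{10}.
\end{equation}
Because $b<3v$ and $\cS^*$ is finite, some $f\in\F$ has $\gamma_f(A)\ge b\,\mu(A)$ for all $A\in\cS^*$. Take $g$ from Lemma~\ref{lem:basic}(b) and put $\xi_c=p_c(f-g)(q_c)/b$, a nonnegative measure of mass at most $2/5$. From $f(q_A)\ge g(q_A)$ it follows that $\gamma_f(A)\le b\,\xi(A)+\gamma_g(A)$. Therefore $\phi_\mu\le\phi_\xi+\psi_g$ on every sampled cell.

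By \eqref{eq:cover}, $E_\sigma\phi_\xi\le\sum_A\lambda_A\xi(A)\le2/5$. Since $g\in\F$, also $E_\sigma\psi_g\le\sum_A\lambda_A\gamma_g(A)/b\le2/5$. Passing through the three sample means gives
\[
E_\sigma\phi_\mu\le\tfrac25+\tfrac25+\tfrac3{40}<\tfrac9{10},
\]
which contradicts \eqref{eq:overlap}.
\end{proof}

\begin{proposition}[Nearly linear number of strata for $n$ covariate values]\label{prop:cells}
Some stratifier with $O(dK\log(2ndK)\log(2K))$ strata satisfies $\Delta(f,T)\le3v$ for all $f\in\F$.
\end{proposition}

\begin{proof}
Start with $\cS=\emptyset$. While $\cM(\cS)$ is nonempty, let $\mu^*$ maximize $h$ on $\cM(\cS)$ and add the family $\cS^*$ of Lemma~\ref{lem:round} to $\cS$.

Consider one round, and let $\mu$ be an obstacle before the round. The derivative of $h$ at $\mu^*$ in the direction of $\mu$ is at most zero. The derivative would be $+\infty$ if $\mu^*(A)=0<\mu(A)$ for some $A$, and otherwise it equals $\sum_A\lambda_A[\mu(A)-\mu^*(A)]\log(1/\mu^*(A))$, summed over the cells with $\mu^*(A)>0$. Rearranging gives
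\[
D(\mu,\mu^*)\le h(\mu^*)-h(\mu).
\]
By Lemma~\ref{lem:round}, every obstacle that survives the round has $h(\mu)<h(\mu^*)-1/50$. Since $0\le h\le\log K$, the set $\cM(\cS)$ is empty after at most $50\log K+1$ rounds, and $\cS$ then has the stated size.

For the final family, $\min_{A\in\cS}[\gamma(A)-3v\,\mu(A)]<0$ for all $\gamma\in\Gamma$ and all $\mu$. By compactness the minimum is at most $-\eta$ for some $\eta>0$. Lemma~\ref{lem:minimax}, applied on the pairs $(\gamma,\mu)$, gives a probability vector $\theta$ on $\cS$. With $\mu$ a point mass, its conclusion reads
\[
\sum_{A\in\cS}\theta_A\gamma_f(A)+\eta\le3v\,\Theta(c)\quad\text{for all }f\in\F\text{ and all }c,\qquad \Theta(c)=\sum_{A\in\cS,\,A\ni c}\theta_A .
\]
In particular $\Theta_0=\min_c\Theta(c)$ is positive. Define a stratifier with one stratum for each $A\in\cS$ by $P(A\mid c)=\theta_A1\{c\in A\}/\Theta(c)$. For $f\in\F$ let $\ell_A\le f$ be a term that touches $f$ at $q_A$. By Lemma~\ref{lem:basic}(a),
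\[
\Delta(f,T)\le\sum_{A\in\cS}\frac{\theta_A}{\Theta_0}\sum_{c\in A}p_c(f-\ell_A)(q_c)=\frac1{\Theta_0}\sum_{A\in\cS}\theta_A\gamma_f(A)\le3v.\qedhere
\]
\end{proof}

Applying the two propositions in turn removes the number of covariate values.

\begin{theorem}[Common strata at nearly the tailored cost]\label{thm:main}
For every population in $\R^d$, every admissible class $\F$ and every $K$, some stratifier $T$ with $O(dK\log(2dK)\log(2K))$ strata satisfies
\[
\Delta(f,T)\le12\,v_K\qquad\text{for all }f\in\F .
\]
\end{theorem}

\begin{proof}
Proposition~\ref{prop:list} with $\delta=1/4$ gives a stratifier $T'$ with $n'=O(dK^2\log(2dK))$ strata and loss at most $9v/4$ on $\F$. Regard the strata of $T'$, with their masses $P(t)$ and means $q_t$, as a new population. For $f\in\F$ and $g\in\F$ from Lemma~\ref{lem:basic}(b),
\[
E(f-g)(q_{T'})=E(f-g)(q_C)-\Delta(f,T')+\Delta(g,T')\le13v/4 .
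\]
The partition of the new population by the largest term of $g$ loses no more, by Lemma~\ref{lem:basic}(a). The tailored loss of the new population is thus at most $13v/4$.

Proposition~\ref{prop:cells} gives a stratifier $T$ of the new population with loss at most $39v/4$, and $T$ has the stated number of strata because $\log(2n'dK)=O(\log(2dK))$. As a stochastic function of $T'$, $T$ is a stratifier of the original covariates. The two losses add to at most $9v/4+39v/4=12v$.
\end{proof}

\subsection{Removing the dimension}

In this subsection $\F$ is the Lipschitz class of an arbitrary norm $\|\cdot\|$ on $\R^d$. The loss is then stable. If two families of vectors satisfy $E\|q_C-q'_C\|\le e$, then $E\|q_T-q'_T\|\le e$ by Jensen's inequality, and the losses $\Delta$ and $\Delta'$ of the two families satisfy
\begin{equation}\label{eq:stable}
|\Delta(f,T)-\Delta'(f,T)|\le2e\qquad\text{for all }f\in\F\text{ and all }T.
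\end{equation}
The next proposition shows that good tailored strata force the population close to a subspace of low dimension. Its proof divides linear forms by their envelope in order to work in a Hilbert space, a change of density of the kind used for subspaces of $L_1$ \citep{johnson2001}.

\begin{proposition}[Effective dimension]\label{prop:subspace}
For the Lipschitz class, some subspace $Z$ of dimension at most $216K^2$ satisfies $E\operatorname{dist}(q_C,Z)\le3v$.
\end{proposition}

\begin{proof}
If $v=0$, take the span of the means of a partition that loses nothing on $\F$, and note that $\operatorname{dist}(\cdot,Z)\in\F$. Let $v>0$. For a linear space $W$ of linear forms, let $B_W$ be the compact symmetric set of the $\ell\in W$ with dual norm at most $1$ and $E|\ell(q_C)|\le3v$. Put
\[
G_W(x)=\max_{\ell\in B_W}\ell(x),\qquad R(W)=E\,G_W(q_C).
\]
The function $G_W$ belongs to $\F$. The main claim is that for every integer $m\ge1$ some subspace $W'\subseteq W$ of codimension at most $m-1$ satisfies
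\begin{equation}\label{eq:step}
R(W')\le2v+K\sqrt{3v\,R(W)/m}.
\end{equation}

Write $G_c=G_W(q_c)$. If $G_c=0$, every $\ell\in W$ vanishes at $q_c$, because small multiples of $\pm\ell$ lie in $B_W$. On the coordinates $c$ with $G_c>0$ define the Euclidean vectors
\[
x_\ell=\big(\ell(q_c)\sqrt{p_c/G_c}\big)_c,\qquad a_A=\big(1\{c\in A\}\sqrt{p_cG_c}\big)_c .
\]
Then $\langle x_\ell,a_A\rangle=p(A)\,\ell(q_A)$ for $\ell\in W$, and $\sum_A\lambda_A|a_A|^2=R(W)$ by \eqref{eq:cover}. For $\ell\in B_W$, the inequality $|\ell(q_c)|\le G_c$ gives $|x_\ell|^2\le E|\ell(q_C)|\le3v$.

The positive semidefinite matrix $Q=\sum_{A:\,a_A\ne0}\lambda_Aa_Aa_A^{\top}/|a_A|^2$ has trace at most $K$. Let $W'$ consist of the $\ell\in W$ for which $x_\ell$ is orthogonal to the $m-1$ leading eigenvectors of $Q$, or to all eigenvectors if there are fewer. The remaining eigenvalues are at most $K/m$, so $x_\ell^{\top}Qx_\ell\le3vK/m$ for $\ell\in B_{W'}$.

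Take a partition $T$ with at most $K$ cells and $\Delta(G_{W'},T)\le v$. For each cell $t$ choose $\ell_t\in B_{W'}$ with $\ell_t(q_t)=G_{W'}(q_t)$, and put $g=\max_t\ell_t\in\F$. Then $E\,g(q_C)\ge E\,G_{W'}(q_T)\ge R(W')-v$. By \eqref{eq:cover} and the Cauchy--Schwarz inequality,
\begin{align*}
R(W')-2v&\le\sum_A\lambda_A\,p(A)\,g(q_A)=\sum_A\lambda_A\max_t\langle x_{\ell_t},a_A\rangle\\
&\le\Big(\sum_A\lambda_A|a_A|^2\Big)^{1/2}\Big(\sum_tx_{\ell_t}^{\top}Qx_{\ell_t}\Big)^{1/2}\le K\sqrt{3v\,R(W)/m},
\end{align*}
which is \eqref{eq:step}.

Start from the space of all linear forms. While $R=R(W)\ge3v$, apply \eqref{eq:step} with $m=\lceil36K^2\cdot3v/R\rceil$. The step gives $R(W')\le2R/3+R/6=5R/6$ and costs a codimension below $36K^2\cdot3v/R$. The process therefore stops. Read backward from the last step, the ratios $3v/R$ are at most $1,\,5/6,\,(5/6)^2,\dots$, so the total codimension is at most $216K^2$.

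The final space $W$ has $R(W)<3v$. No form of $W$ with dual norm at most $1$ has $E|\ell(q_C)|>3v$, since a multiple with $E|\ell(q_C)|=3v$ would lie in $B_W$ and force $R(W)\ge3v$. Hence $B_W$ is the whole unit ball of $W$. By the Hahn--Banach theorem $G_W$ is the distance to the common kernel $Z$ of the forms of $W$, and the dimension of $Z$ is the codimension of $W$.
\end{proof}

\begin{theorem}[Common strata in every dimension]\label{thm:free}
For every population, every norm and every $K$, some stratifier $T$ with $O(K\min\{d,K^2\}\log^2(2K))$ strata satisfies
\[
\Delta(f,T)\le90\,v_K\qquad\text{for all convex $1$-Lipschitz }f,
\]
where $v_K$ is the tailored loss of the Lipschitz class.
\end{theorem}

\begin{proof}
For $d\le216K^2$ the statement follows from Theorem~\ref{thm:main}. Otherwise enlarge the subspace $Z$ of Proposition~\ref{prop:subspace} to dimension $216K^2$, and let $q'_c$ be a point of $Z$ nearest to $q_c$. By \eqref{eq:stable} with $e=3v$, the vectors $q'_c$ have tailored loss at most $7v$. The restrictions to $Z$ of the functions of $\F$ form an admissible class, so Theorem~\ref{thm:main} on $Z$ gives $O(K^3\log^2(2K))$ strata that lose at most $84v$ for the vectors $q'_c$. By \eqref{eq:stable}, the same strata lose at most $90v$ for the vectors $q_c$.
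\end{proof}

\section{Consequences}\label{sec:consequences}

\subsection{Fitted distributions, continuous variables and hard assignments}

The guarantee tolerates an error in the distributions. Let a fitted model have the mean error $e=E\|\hat q_C-q_C\|$, and let $\F$ be the Lipschitz class. By \eqref{eq:stable}, the fitted distributions have tailored loss at most $v_K+2e$. The strata that Theorem~\ref{thm:main} builds from them therefore lose at most $12v_K+26e$ in the true population, and the strata of Theorem~\ref{thm:free} lose at most $90v_K+182e$.

The same calculation covers arbitrary covariates with $q_C$ an integrable element of a separable Banach space, for example the conditional density of a continuous outcome. Such a $q_C$ is within any $e>0$ of a $\hat q_C$ with finitely many values, and the proof of Lemma~\ref{lem:basic} turns tailored strata of $C$ into partitions of these values. The number of strata in Theorem~\ref{thm:free} does not depend on $e$, so $u_N\le90v_K$ with $N=O(K^3\log^2(2K))$.

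Soft memberships can be avoided at the cost of a factor $d+2$. Given a stratifier with $N$ strata, the memberships with the same $P(t)$ and $P(t)q_t$ form a polytope defined by nonnegativity and $n+N(d+1)$ equations. A vertex has at most $n+N(d+1)$ positive entries, so it splits at most $N(d+1)$ covariate values. Giving each split value its own stratum yields a partition with at most $(d+2)N$ cells. The vertex is a stochastic function of the partition, so the partition loses no more than the given stratifier for any convex $f$. In Theorem~\ref{thm:free} the step can be taken inside $Z$, where the factor is $O(K^2)$.

\subsection{A smooth latent index}

Theorem~\ref{thm:main} turns a rate for one functional at a time into a rate for common strata. An example is a population whose covariates act through an index of low dimension, such as a few latent traits.

\begin{corollary}\label{cor:index}
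Let $q_c=\Psi(z_c)$ with $z_c\in[0,1]^r$, where $\Psi$ is differentiable and, for some $B>0$,
\[
\|\Psi'(z)w\|\le B|w|,\qquad\|\Psi(z')-\Psi(z)-\Psi'(z)(z'-z)\|\le B|z'-z|^2/2 .
\]
For every integer $k\ge1$, some stratifier with $O(dk^r\log^2(2dk^r))$ strata loses at most $192\,rB/k^2$ for all convex $1$-Lipschitz functionals.
\end{corollary}

\begin{proof}
The tailored strata follow the construction of \citet{dudley1974} for convex bodies. Fix $f$, let $\ell_c\le f$ be a term that touches $f$ at $q_c$, and let $y_c$ be the gradient of $\ell_c\circ\Psi$ at $z_c$. The term is $1$-Lipschitz, so $|y_c|\le B$ and $w_c=y_c/B+2z_c$ lies in $[-1,3]^r$. For two values $c$ and $c'$, the expansions of $\ell_c\circ\Psi$ and $\ell_{c'}\circ\Psi$ give
\begin{align*}
0\le(f-\ell_c)(q_{c'})+(f-\ell_{c'})(q_c)&\le\langle y_c-y_{c'},z_c-z_{c'}\rangle+B|z_c-z_{c'}|^2\\
&=B\langle w_c-w_{c'},z_c-z_{c'}\rangle-B|z_c-z_{c'}|^2\le B|w_c-w_{c'}|^2 .
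\end{align*}
Divide $[-1,3]^r$ into $k^r$ cubes of side $4/k$, group the covariate values by the cube of $w_c$, and use in every group the term of one member. Lemma~\ref{lem:basic}(a) gives $v_{k^r}\le16rB/k^2$, and Theorem~\ref{thm:main} completes the proof.
\end{proof}

For fixed $d$ and up to logarithms, $N$ common strata thus lose a width of order $N^{-2/r}$. If the discarded information has the order $N^{-2/r}$ that is usual for an $r$-dimensional index, the information bound of \citet{deja2026} gives only $N^{-1/r}$.

\subsection{Approximate sufficiency}

The theorems apply to any statistical experiment $(P_\vartheta)_{\vartheta\in\Omega}$, taken here with finite parameter and sample spaces. A decision problem consists of a prior $\rho$, finitely many actions $a$ and payoffs $w(a,\vartheta)\in[0,1]$. A statistic, possibly randomized, loses the difference between the Bayes payoffs of the full observation and of the statistic. The supremum of the loss over all decision problems is the deficiency of the statistic in total variation \citep{lecam1964,torgersen1991}.

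\begin{corollary}\label{cor:lecam}\leavevmode
\begin{enumerate}
\item[(a)] If every decision problem has a statistic with $K$ values that loses at most $\epsilon$, then one statistic with $O(|\Omega|K\log^2(2|\Omega|K))$ values has deficiency at most $12\epsilon$.
\item[(b)] Fix a prior. If every decision problem with that prior has a statistic with $K$ values that loses at most $\epsilon$, then one statistic with $O(K^3\log^2(2K))$ values loses at most $180\epsilon$ in all these problems.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), let $C$ be the observation and $q_C$ the posterior under the uniform prior. The Bayes payoff of a statistic $T$ is $E\,f(q_T)$ with $f(q)=|\Omega|\max_a\sum_\vartheta\rho_\vartheta w(a,\vartheta)q_\vartheta$. Deleting terms deletes actions. A mixture of two such functions comes from the mixed prior, the pairs of actions and, for each $\vartheta$, a weighted average of the two payoffs. The class is therefore admissible, and Theorem~\ref{thm:main} applies.

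For (b), let $q_C$ be the posterior under the given prior, with the total-variation distance. Each function $\max_a\sum_\vartheta w(a,\vartheta)q_\vartheta$ is convex and $1$-Lipschitz. Conversely, the terms that touch a convex $1$-Lipschitz $f$ at the finitely many means $q_A$ take values on the simplex between $\min f-1$ and $\max f$, an interval of length at most $2$. After a shift and a division by $2$ these terms are the actions of a decision problem, whose loss under every partition is half the loss of $f$. Hence $v_K\le2\epsilon$, and Theorem~\ref{thm:free} applies.
\end{proof}

\section{Counterexamples}\label{sec:counter}

\subsection{The information bottleneck}

With a fixed number of strata and a large trade-off parameter, the bottleneck seeks to maximize $I(T;V)$. Even the exact maximizer fails the comparison with tailored strata. The example adds rare covariate values to the two-point population of \citet[Section 4.3]{deja2026}.

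\begin{proposition}[No comparable guarantee for the bottleneck]\label{prop:ib}
In the binary design with equal allocation to the three arms, for every $M\ge2$ and $0<\epsilon\le1/2$ there is a population with two properties. Three strata lose at most $\epsilon/8$ for every convex $1$-Lipschitz functional. Every stratifier that maximizes $I(T;V)$ among the stratifiers with at most $M$ strata loses at least $\sqrt{\epsilon/M^3}/28$ in the width of the PNS bounds.
\end{proposition}

\begin{proof}
For $|a|\le1/4$ let $q(a)$ have uniform observational margins, $P(y_{x'})=1/2$ and $P(y_x)=1/2+a$. The distance between $q(a)$ and $q(a')$ is $|a-a'|$, and the PNS bounds have width $1/2-|a|$. Put $\eta=\sqrt{\epsilon/M^3}/14<1/16$. The population has two frequent values $a=\pm\eta$, each of mass $(1-\epsilon)/2$, and $M-1$ rare values $a=1/8+j/(8M)$, $1\le j<M$, each of mass $\epsilon/(M-1)$. Pooling the rare values and keeping the frequent values apart loses at most $\epsilon/8$.

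The information discarded by a stratifier is the loss \eqref{eq:loss} of the function $-H(1/2+a)/3$, with $H$ the binary entropy, and the second derivative of that function lies in $[4/3,16/9]$. Merging two values with masses $p,p'$ at distance $\tau$ therefore discards between $2/3$ and $8/9$ times $\tau^2pp'/(p+p')$. For the frequent pair the amount is at most $8\eta^2/9<\epsilon/(192M^3)$. Every other pair has masses at least $\epsilon/M$ and distance at least $1/(8M)$, so its merger discards at least $\epsilon/(192M^3)$. The only optimal partition of the $M+1$ values into at most $M$ cells thus merges the frequent pair.

Every stratifier with $M$ labels is a mixture of deterministic maps, and $I(T;V)$ is convex in the memberships. A maximizer is therefore a mixture of optimal deterministic maps and gives the two frequent values the same memberships. It loses at least the width lost by their merger, which is $(1-\epsilon)\eta\ge\eta/2$.
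\end{proof}

As $\epsilon\to0$ the ratio of the two losses grows without bound, for every fixed $M$. The bottleneck spends its strata on rare values that differ widely, and it merges two frequent values that lie on opposite sides of a kink of the bounds.

\subsection{Necessity of the hypotheses}

\begin{proposition}[Limits of Theorem~\ref{thm:main}]\label{prop:limits}\leavevmode
\begin{enumerate}
\item[(a)] The number of strata has to increase: for every $K$ there is a population on the line with $u_K\ge Kv_K/2$ and $u_K>0$ for the Lipschitz class.
\item[(b)] Mixing is needed: for every $N$ there are a population on the line and a class with property (ii) for which $v_2=0<u_N$.
\item[(c)] Deleting terms is needed: for infinitely many $K$ there are a population in $\R^5$ and a class with property (i) for which $u_N\ge K^{1/12}v_K$ and $u_N>0$ whenever $N\le K^{7/6}/5$.
\end{enumerate}
\end{proposition}

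\begin{proof}
(a) Take the points $0,1,\dots,K$ with equal masses $1/n$, $n=K+1$. Merging $j$ and $j+1$ loses at most $1/(2n)$ times the increase of the slope of $f$ on $(j,j+1)$. The increases sum to at most $2$, so $v_K\le1/(nK)$.

Given a stratifier with $K$ strata, choose a median point in every stratum. Some point $i$ is chosen for no stratum. In every stratum, the function $|x-j-1/2|$ loses at least the smaller of the masses of the stratum on the two sides of $j+1/2$. A stratum $t$ with median above $i$ therefore contributes at least $P(t\mid i)/n$ to the loss of $|x-i-1/2|$, and a stratum with median below $i$ contributes as much to the loss of $|x-i+1/2|$. One of the two functions loses at least $1/(2n)$.

(b) Take the points $0,\dots,N$ and the $1$-Lipschitz maxima of at most two terms. Two tailored strata lose nothing, and the proof of (a) gives $u_N>0$.

(c) For $k\ge2$ let the covariate values be the $n=k^7$ points $c=(i,j)$ of the grid $\{1,\dots,k\}\times\{1,\dots,k^6\}$, with equal masses and $q_c=(i,j,i^2,ij,j^2)$. Consider the lines $j=\alpha i+\beta$ that meet the grid, with integers $\beta$ and $0\le\alpha<k^5$. The lines of one slope partition the grid into at most $K=2k^6$ cells of at most $k$ points. For each line the number $(j-\alpha i-\beta)^2$ is a term $e_{\alpha\beta}(q_c)$, zero on the line and at least $1$ at the other grid points. For $c\ne c'$ let $f_{cc'}$ be the maximum of the constant $-1$ and of the terms $-2e_{\alpha\beta}$ of all lines that do not contain both $c$ and $c'$. Let $\F$ be the convex hull of the $f_{cc'}$.

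The function $f_{cc'}$ lies between $-1$ and $0$ on the convex hull of the population. It vanishes at every grid point and at the mean of every line that does not contain both $c$ and $c'$. Its loss is therefore zero for all slopes but at most one, and at most $k/n$ for that slope. Averaging over the $k^5$ slopes gives $v_K\le k^{-4}/n$.

At the midpoint of $q_c$ and $q_{c'}$ the function equals $-1$. By convexity within each stratum,
\[
\Delta(f_{cc'},T)\ge\frac2n\sum_t\min\{P(t\mid c),P(t\mid c')\}.
\]
Let $T$ have $N\le n/2$ strata, and let $w$ be the largest of these sums over the pairs $c\ne c'$. Remove for every stratum a covariate value with the largest membership. The remaining $n'\ge n/2$ values have all memberships at most $w$. Summing over the remaining values and separating the diagonal gives
\[
\frac{n'^2}N\le\sum_t\Big(\sum_cP(t\mid c)\Big)^2\le n'w+n'^2w^2 .
\]
Thus $w^2+2w/n\ge2/n$, which forces $w\ge n^{-1/2}$. Hence $u_N\ge2k^{-7/2}/n\ge2\sqrt k\,v_K$. Finally $2\sqrt k\ge K^{1/12}$ and $n/2\ge K^{7/6}/5$.
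\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Reading of the results}

A guarantee for all functionals with $K$ strata can never be smaller than $v_K$. The theorems show that the hardest single functional is essentially the only obstruction. In a fixed design the guarantee $12v_K$ is reached with $K$ strata times a squared logarithm, and for Lipschitz functionals a constant multiple of $v_K$ is reached with polynomially many strata in every design. The sequence $v_1\ge v_2\ge\dots$ therefore measures how far a population can be compressed before the question is known.

The discarded information does not play that role. It bounds the loss from above, and Proposition~\ref{prop:ib} shows that minimizing it can miss the attainable loss by an arbitrary factor, already for the PNS. The example does not contradict the good performance of the bottleneck in the simulations of \citet{deja2026}, which concern particular populations.

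The two closure conditions have separate roles. Mixing allows the order of choosing the functional and the strata to be exchanged, at the price of a mixture of partitions. Deleting terms ensures that the short functional $g$ behind any $f$ is itself served by the mixture, and the short functionals are simple enough for sampling to control them all.

\subsection{Limitations}

The results are existence theorems for a given distribution of the covariates. No bound on the running time is claimed, and the constants in the numbers of strata are too large to guide the choice between three and four strata in a survey. Estimation enters only through the mean error of a fitted model, and the sampling error within the strata is not treated.

The benchmark is the hardest functional of the class. Common strata cannot match every functional's own tailored loss, as Proposition~\ref{prop:limits}(b) shows. A study that needs only the binary PNS, which has few terms, is better served by the exact search of \citet{deja2026}.

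Proposition~\ref{prop:limits}(a) rules out $N=K$ but does not show that the logarithms, the factor $d$ or the exponent $3$ are needed. Whether a nearly linear number of strata suffices for the Lipschitz class in every dimension is open.

\section{Conclusions}\label{sec:conclusions}

If each bound of an admissible class can be preserved by a few strata chosen for that bound, then all the bounds can be preserved by a few strata chosen once. The loss grows by an absolute factor. The number of strata grows nearly linearly in a fixed design and, for Lipschitz bounds, at most polynomially in any design. The same statement holds for statistical experiments in general, where the existence of a small approximately sufficient statistic can be established one decision problem at a time.

\appendix

\section{Pseudo-dimension of maxima of terms}\label{app:pdim}

The following bound is a routine count of sign patterns, of the kind in \citet{anthony1999}.

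\begin{lemma}\label{lem:pdim}
Let $\omega$ range over the signed measures on $\R^d$ supported on at most $J$ points, and let $g$ range over the maxima of at most $K$ terms. The functions $\omega\mapsto\int g\,d\omega$ have pseudo-dimension $O(dK\log(2dKJ))$.
\end{lemma}

\begin{proof}
With repeated terms allowed, $g=\max_{k\le K}\ell_k$ has $H=K(d+1)$ real parameters. Any $M$ affine functions on $\R^H$ have at most $\sum_{i\le H}2^i\binom Mi\le(2M+1)^H$ sign patterns in $\{-,0,+\}^M$. Indeed, a new function adds at most two patterns for every pattern on its zero hyperplane, and induction gives the count.

Fix $m$ pairs $(\omega_i,\tau_i)$. The signs of the at most $mJK^2$ differences $\ell_k(z)-\ell_{k'}(z)$, with $z$ in the supports, determine a largest term at every support point, and the differences are linear in the parameters. Given these signs, the $m$ quantities $\int g\,d\omega_i-\tau_i$ are affine in the parameters. If all patterns occur, then
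\[
2^m\le(2mJK^2+1)^H(2m+1)^H\le(3mJK^2)^{2H},
\]
which implies $m=O(H\log(2HJK))=O(dK\log(2dKJ))$.
\end{proof}

\end{document}
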